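# Local Memory Gives Exact-Diffusion a Near-Optimal Transient Stage over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized stochastic optimization over $n$ nodes with heterogeneous data. On a fixed symmetric network with spectral gap $1-\beta$, Yuan, Alghunaim and Huang proved that D²/Exact-Diffusion reaches linear speedup after $O(n^3/(1-\beta)^2)$ iterations for convex costs and $\tilde O(n/(1-\beta))$ iterations for strongly convex costs. They asked whether correcting heterogeneity also helps when the topology changes over time.

We give a variant of Exact-Diffusion that works on time-varying, random and directed doubly stochastic networks. Like the original, it draws one sample and gossips one vector per iteration, with no batches or inner loops. If the network mixes in $\chi$ iterations, the transient stage of its last iterate is $\tilde O(n^{1/3}\chi^{4/3})$ for convex costs and $\tilde O(\chi)$ for strongly convex costs. Both orders are optimal up to logarithms among linear-span methods. For a bounded number of slow modes and bounded heterogeneity at the optimum, the convex rate is optimal up to an absolute constant. On fixed networks, the same per-iteration budget gives $\tilde O(n^{1/3}/(1-\beta)^{2/3})$ and $\tilde O(1/(1-\beta)^{1/2})$.

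## 1 Introduction

A network of $n$ nodes seeks a solution $x^\star$ of

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim D_i}F(x;\xi_i).\tag{1}$$

Node $i$ samples gradients of $f_i$ with variance at most $\sigma^2$ and communicates with its current neighbors. The distributions $D_i$ may differ, and $b^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$ measures this heterogeneity.

After $T$ iterations, a good method has error of order $\sigma/\sqrt{nT}$ for convex costs and $\sigma^2/(nT)$ for strongly convex costs. This is *linear speedup*. The number of iterations needed before these terms dominate is the *transient stage*.

Heterogeneity lengthens the transient stage of decentralized SGD (D-SGD). Yuan, Alghunaim and Huang [1] showed that D²/Exact-Diffusion [2, 3] avoids this loss. Their proof diagonalizes one fixed symmetric weight matrix, and they leave changing topologies as an open question. The obstacle is real, since the recursion can be unstable on a changing network (Remark 2).

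Shorter transient stages are known for methods that freeze the query point, accumulate a batch, and run many gossip rounds [1, 8, 9, 10]. We call a method *single-loop* if every iteration uses one sample at a newly updated point and one gossip round. We show that a single-loop method can have a near-optimal transient stage, even when the network changes at every iteration.

### 1.1 Main Results

Let $\chi$ be the number of rounds in which gossip halves disagreement. On a fixed network, $\chi=O(1/(1-\beta))$. Let $N\le n$ be the effective number of slow modes, defined in (5). Let the costs be $L$-smooth, and let $R$ bound the initial distance to $x^\star$.

Our algorithm has an integer parameter $m\ge1$ and stores $2m+O(1)$ vectors per node. Choose $\nu$ and define $\Gamma$ by

$$\nu\ge 2+N+\frac{b^2}{L^2R^2},\qquad \Gamma=m^2\nu^{1/(2m)}\chi.\tag{2}$$

Thus $\Gamma=\sqrt\nu\,\chi$ for $m=1$, and $\Gamma=O(\chi\ln^2\nu)$ for $m=\lceil\ln\nu\rceil$. We bound the error of the final local outputs, $\mathcal E_T=\frac1n\sum_i\mathbb Ef(x_i^{\rm out})-f(x^\star)$, by

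$$\mathcal E_T=O\Big(\frac{\sigma R}{\sqrt{nT}}+\frac{LR^2\Gamma^2}{T^2}\Big)\qquad\text{(G-C)},\tag{3}$$

$$\mathcal E_T=\tilde O\Big(\frac{\sigma^2}{\mu nT}\Big)+O\Big(LR^2e^{-c\sqrt{\mu/L}\,T/\Gamma}\Big)\qquad\text{(S-C)}.\tag{4}$$

Here (G-C) denotes the generally convex case, (S-C) denotes the $\mu$-strongly convex case, and $c>0$ is absolute.

**Comparison with Exact-Diffusion.** The convex bound in [1] has network terms of order $T^{-2/3}$ and $T^{-1}$. In (3), one term of order $T^{-2}$ replaces both. The strongly convex bound in [1] has a term $\sigma^2/((1-\beta)T^2)$, which is absent from (4).

| Method | Network | Single-loop | G-C | S-C |
|---|---|---|---|---|
| D-SGD [4] | varying | yes | $n^3\chi^4$ | $n\chi^2$ |
| Rogozin et al. [10] | varying | no | – | $\chi$ |
| **Theorems 1, 2** | varying | **yes** | $n^{1/3}\chi^{4/3}$ | $\chi$ |
| Lower bound (Theorem 3) | varying | either | $n^{1/3}\chi^{4/3}$ | $\chi$ |
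| Exact-Diffusion [1] | fixed | yes | $n^3/(1-\beta)^2$ | $n/(1-\beta)$ |
| DAT-SGD [6] | fixed | yes | $n/(1-\beta)^2$ | – |
| Momentum tracking [7] | fixed | yes | – | $\sqrt{n/(1-\beta)}$ |
| Multi-round Exact-Diffusion [1] | fixed | no | $n/(1-\beta)$ | $(1-\beta)^{-1/2}$ |
| Kluger et al. [8] | fixed | no | $n^{1/3}(1-\beta)^{-2/3}$ | $(1-\beta)^{-1/2}$ |
| **Theorem 4** | fixed | **yes** | $n^{1/3}(1-\beta)^{-2/3}$ | $(1-\beta)^{-1/2}$ |

*Table 1. Transient stages up to logarithms. As in [1], transient-stage statements treat $L,\mu,R,\sigma,b$ as constants. The result of [6] assumes uniformly bounded heterogeneity.*

### 1.2 Contributions

- We answer the question of [1] on changing topologies by modifying Exact-Diffusion locally. The resulting bounds improve the single-loop transient stages of [1] under a weaker network assumption.
- To our knowledge, these are the first single-loop bounds with a near-optimal transient stage on time-varying networks. The convex bound contains no logarithm of $T$, and it is tight up to a constant when $\nu=O(1)$.
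- On fixed networks we attain the polynomial orders of [8] without batches. If batches are allowed and $b\le LR$, we also reduce the logarithmic factor of [8].

### 1.3 Related Works

**Transient stage.** The strongly convex bound of [1] was found independently in [5]. Anytime averaging [6] and momentum tracking [7] later shortened the transient stage on fixed networks. Noise bounds that use the whole spectrum appear in [11, 12], and our quantity $N$ plays a similar role.

**Multi-round gossip.** Acceleration with batches and repeated gossip is optimal up to logarithms on fixed networks [8, 9]. For strongly convex costs it also works on time-varying networks [10]. Regularization extends such results to convex costs, with further logarithms.

**Time-varying networks.** With exact gradients, linear and accelerated rates are known [13, 14, 15]. The method of [16] uses one message and a damped correction, and is the closest predecessor of our correction step with $m=1$. With noisy gradients, [4] analyzes D-SGD, and [17] proves linear speedup for nonconvex gradient tracking.

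**Techniques.** Our momentum is the quasi-global momentum of [18]. Higher-order corrections go back to dynamic average consensus [19]. We use a small-gain argument as in [13] and virtual iterates as in [21]. Absorbing tracking errors into Bregman distances is an idea from [14, 20]. Our main additions are a pair of matched local filters (Lemma 3) and a potential that pays for both their delay and the tracking error (Lemma 4).

### 1.4 Notations

Bold symbols are $n\times d$ matrices whose $i$th row belongs to node $i$. Their norm is $\|\mathbf u\|^2=\frac1n\sum_i\|u_i\|^2$. A vector is identified with the matrix that repeats it in every row. We write $\bar u$ for the row average and $\check{\mathbf u}=\mathbf u-\bar u$. The matrix $\nabla f(\mathbf x)$ has rows $\nabla f_i(x_i)$.

We set $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and $\|\cdot\|_F$ is the usual Frobenius norm. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

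## 2 Preliminaries and Assumptions

### 2.1 Weight Matrices

**Assumption 1 (Weight matrices).** The matrices $W_0,W_1,\dots$ are doubly stochastic and may be random. There is an integer $\chi\ge1$ such that, for all $k\ge0$ and $v\perp\mathbf 1$,

$$\mathbb E\big[\|W_{k+\chi-1}\cdots W_kv\|^2\mid W_0,\dots,W_{k-1}\big]\le\tfrac14\|v\|^2 .$$

This is a conditional form of the assumption in [4]. The matrices need not be symmetric, and individual graphs may be disconnected. For $k>j$, define

$$\Phi_{k,j}=W_{k-1}\cdots W_j-J,\qquad N=\frac1\chi\sum_{t=1}^{\chi}\sup_j\mathbb E\|\Phi_{j+t,j}\|_F^2\le n.\tag{5}$$

**Proposition 1 (Connected graphs).** Suppose every $W_k$ is symmetric and doubly stochastic, its diagonal is at least $1/2$, and its edges of weight at least $\delta$ form a connected graph. Then Assumption 1 holds with $\chi=\lceil2n^2/\delta\rceil$, and $N\le8$. (Proof in Appendix A.)

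### 2.2 Costs and Gradient Noise

**Assumption 2 (Convexity and smoothness).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu=0$ in (G-C) and $\mu>0$ in (S-C). A minimizer $x^\star$ exists, and the common starting point satisfies $\|x_0-x^\star\|\le R$.

**Assumption 3 (Gradient noise).** The samples are independent across nodes and iterations, and are independent of the weight matrices. For every $x$, the vector $\nabla F(x;\xi_i)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

Assumptions 1–3 are in force throughout. We write $\mathbf g_k$ for the sampled gradients at $\mathbf x_k$, and set $\mathbf G_k=\nabla f(\mathbf x_k)$ and $\mathbf s_k=\mathbf g_k-\mathbf G_k$.

**Lemma 1 (Mixing).** If $\mathbf u$ is determined by the samples and $W_0,\dots,W_{j-1}$, then

$$\mathbb E\|\Phi_{k,j}\mathbf u\|^2\le4\cdot4^{-(k-j)/\chi}\,\mathbb E\|\mathbf u\|^2 .$$

Moreover, $\sum_{j<k}\mathbb E\|\Phi_{k,j}\|_F^2\le2\chi N$ for every $k$. (Proof in Appendix A.)

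### 2.3 Exact-Diffusion with Local Memory

**Algorithm 1.** Set $\mathbf x_0=x_0$, $\mathbf e_0=0$, and $\mathbf u^l_{-1}=\mathbf c^l_0=0$ for $1\le l\le m$. For $k=0,\dots,T-1$, sample $\mathbf u^0_k=\mathbf g_k$ and compute

$$\begin{aligned}
\mathbf u^l_k&=(1-\omega)\mathbf u^l_{k-1}+\omega\mathbf u^{l-1}_k,\quad 1\le l\le m&&\text{(gradient filter)}\\
\boldsymbol\psi_k&=\mathbf x_k-\gamma\mathbf u^m_k+\rho_k\mathbf e_k&&\text{(local step)}\\
\boldsymbol\phi_k&=\boldsymbol\psi_k+\mathbf c^1_k+\dots+\mathbf c^m_k&&\text{(correction)}\\
\mathbf x_{k+1}&=W_k\boldsymbol\phi_k&&\text{(communication)}\\
\mathbf c^l_{k+1}&=\mathbf c^l_k+\alpha(\mathbf x_{k+1}-\boldsymbol\psi_k-\mathbf c^1_k-\dots-\mathbf c^l_k),\quad 1\le l\le m&&\text{(correction memory)}\\
\mathbf e_{k+1}&=(1-\tau)\mathbf e_k+\tfrac12(\mathbf x_{k+1}-\mathbf x_k)&&\text{(momentum).}
\end{aligned}$$

Return $\mathbf x^{\rm out}=\mathbf x_T-\mathbf e_T$.

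Only $\boldsymbol\phi_k$ is transmitted. The parameters are

$$\alpha=\frac1{20m\chi},\qquad\omega=\frac{\alpha}{2\nu^{1/(2m)}},\qquad\tau=\frac{\omega}{40m}=\frac1{1600\Gamma},\qquad0<\gamma\le\frac{\tau}{32L}.\tag{6}$$

For the momentum, take $\theta_k=2/(16+\tau k)$ in (G-C) and $\theta_k=\sqrt{\gamma\mu/(2\tau)}$ in (S-C). Then set

$$q_k=\frac{\tau\theta_{k+1}}2,\quad\kappa_k=\theta_{k+1}-(1-q_k)\theta_k,\quad\epsilon_k=q_k-2\kappa_k,\quad\rho_k=2(\tau-4q_k-\epsilon_k).$$

Substitution gives $\kappa_k=0$ in (G-C) and $\kappa_k=q_k\theta_k$ in (S-C). In both cases,

$$0<\theta_k\le\tfrac18,\qquad0\le\epsilon_k\le q_k\le\tfrac{\tau}{16},\qquad0\le\rho_k\le2\tau.\tag{7}$$

**Remark 1 (Relation to Exact-Diffusion).** The choice $m=1$, $\alpha=\omega=1$, $\rho_k=0$ and $W_k=(I+W)/2$ gives the algorithm studied in [1].

**Remark 2 (Instability without damping).** Take two nodes with quadratic costs of unit curvature. Let $W_k=(I+J)/2$ once every $\chi$ iterations and $W_k=I$ otherwise. Run the unmodified recursion, and follow the difference between the nodes in $(\mathbf x,\mathbf c^1)$. As $\gamma\to0$, the linear part of its map over one period tends to

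$$\begin{pmatrix}1/2&\chi/2\\-1/2&1-\chi/2\end{pmatrix}.$$

The characteristic polynomial equals $3-\chi/2$ at $-1$. For $\chi>6$ there is therefore an eigenvalue below $-1$. By continuity, the recursion is unstable for all sufficiently small $\gamma$.

## 3 Fundamental Transformation

We separate the network average from the disagreement. The gradient filter delays the average, so we introduce virtual iterates that account for the gradients still inside the filter:

$$p_k=\frac\gamma2\sum_{j<k}(\bar g_j-\bar u^m_j),\qquad y_k=\bar x_k-p_k,\qquad v_k=y_k-\bar e_k,$$

$$z_k=\theta_k(\bar x_k-2\bar e_k-x^\star)+\bar e_k-p_k .$$

Also set $\tau_k=2\tau-4q_k-\epsilon_k\in[\tau,2\tau]$ and $\pi_k=1-2\theta_{k+1}-\epsilon_k\ge\frac12$.

**Lemma 2 (Average recursion).** We have

$$v_{k+1}=(1-\tau_k)v_k+\tau_ky_k-\tfrac\gamma2\bar g_k,\qquad z_{k+1}=\hat z_k-\tfrac\gamma2\bar g_k,\tag{8}$$

where $\hat z_k$ has the two expressions

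$$\hat z_k=(1-q_k)z_k+\kappa_k(\bar x_k-x^\star)-q_kp_k,\tag{9}$$

$$\hat z_k=\theta_{k+1}(y_k-x^\star)+\pi_k(y_k-v_k)-(1-\theta_{k+1})p_k.\tag{10}$$

(Proof in Appendix B.1.)

For the disagreement we use operators on sequences indexed by $k\ge0$. Let $Z$ be the delay operator, so $(Z\mathbf u)_k=\mathbf u_{k-1}$ and $(Z\mathbf u)_0=0$. Define

$$E_\eta=\eta\sum_{t\ge0}(1-\eta)^tZ^t,\qquad S_\eta=I-ZE_\eta=\eta^{-1}(I-Z)E_\eta,\qquad(\mathcal M\mathbf u)_k=\sum_{j<k}\Phi_{k,j}\mathbf u_j.$$

The operators $Z$, $E_\eta$ and $S_\eta$ commute with one another. We never commute them with $\mathcal M$.

**Lemma 3 (Disagreement recursion).** Let $\rho$ denote multiplication by the sequence $(\rho_k)$. Then $\check{\mathbf e}=\frac12S_\tau\check{\mathbf x}$, and

$$\check{\mathbf x}=\mathcal M(\mathcal K\check{\mathbf x}-\gamma\mathcal F\check{\mathbf g}),\tag{11}$$

where

$$\mathcal K=\tfrac12S_\alpha^m\rho S_\tau+\alpha\sum_{l=1}^mS_\alpha^l,\qquad\mathcal F=S_\alpha^mE_\omega^m=(\omega/\alpha)^mE_\alpha^mS_\omega^m.$$

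(Proof in Appendix B.2.)

**Remark 3 (Interpretation).** The operator $\mathcal F$ is exponentially small in $m$, which suppresses noise. It also contains the factor $I-Z$, which cancels persistent heterogeneity. The feedback $\mathcal K$ has size only $O(m\alpha)$. None of these properties depends on the eigenvectors of the weight matrices.

## 4 Convergence Results: Generally-Convex Scenario

Lemmas 4–7 hold in both scenarios. For $\mathbf y,\mathbf Q\in\mathbb R^{n\times d}$ and $v\in\mathbb R^d$, define

$$\ell_{\mathbf y}(v)=\frac1n\sum_i\big[f_i(y_i)+\langle\nabla f_i(y_i),v-y_i\rangle\big]-f(x^\star),$$

$$\Psi(v,\mathbf Q)=\sup_{\mathbf y}\Big\{\ell_{\mathbf y}(v)+\frac1{4L}\|\mathbf Q-\nabla f(\mathbf y)\|^2\Big\}.$$

Taking $\mathbf y=v$ shows that $\Psi(v,\mathbf Q)\ge f(v)-f(x^\star)\ge0$. The second argument records past gradients through a sequence used only in the analysis:

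$$\mathbf Q_0=\mathbf G_0,\qquad\mathbf Q_{k+1}=(1-\tau_k)\mathbf Q_k+\tau_k\mathbf G_k-L\gamma\bar g_k.$$

Our potential is $V_k=\Psi(v_k,\mathbf Q_k)+\frac{2\tau}\gamma\|z_k\|^2$. Its contraction factor is

$$\lambda_k=(1+q_k^2/\tau)(1-q_k)^2\ \text{ in (G-C)},\qquad\lambda_k=(1+q_k^2/\tau)(1-q_k)\ \text{ in (S-C)}.$$

By (7), we have $1-2q_k\le\lambda_k\le1-q_k/2$.

**Lemma 4 (Descent lemma).** For every $k\ge0$,

$$\begin{aligned}\mathbb EV_{k+1}\le{}&\lambda_k\mathbb EV_k-\frac\gamma8\mathbb E\|\bar G_k\|^2-\frac\tau{8L}\mathbb E\|\mathbf G_k-\mathbf Q_k\|^2\\&+\frac{21\tau^2}\gamma\mathbb E\|p_k\|^2+2\tau L\,\mathbb E\|\check{\mathbf x}_k\|^2+\frac{\tau\gamma\sigma^2}n.\end{aligned}\tag{12}$$

(Proof in Appendix C.1.)

The first negative term will absorb the delay, and the second will absorb the disagreement. Fix $T\ge1/\tau$ and define

$$h_k=\prod_{j=0}^k\lambda_j^{-1},\qquad H_T=\sum_{k<T}h_k,\qquad\|\mathbf u\|_h^2=\sum_{k<T}h_k\mathbb E\|\mathbf u_k\|^2.$$

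The bounds on $\lambda_k$ give

$$(1-\tau)h_{k+1}\le h_k\le h_{k+1},\qquad H_T\ge h_T\sum_{t=1}^T(1-\tau)^t\ge\frac{h_T}{2\tau}.\tag{13}$$

**Lemma 5 (Delay lemma).** With $D=m/\omega=1/(40\tau)$,

$$\|p\|_h^2\le4\gamma^2D^2\|\bar G\|_h^2+\frac{\gamma^2D\sigma^2H_T}n,\qquad h_T\mathbb E\|p_T\|^2\le\gamma^2D\Big(\|\bar G\|_h^2+\frac{\sigma^2h_T}n\Big).$$

(Proof in Appendix C.2.)

**Lemma 6 (Consensus lemma).** With $A=\|\mathbf G-\mathbf Q\|_h^2+L^2R^2/\omega$,

$$\|\check{\mathbf x}\|_h^2\le1600\chi^2\gamma^2A+\frac{16\chi\gamma^2\sigma^2H_T}n,\qquad h_T\mathbb E\|\check{\mathbf x}^{\rm out}\|^2\lesssim\chi\gamma^2A+\frac{\gamma^2\sigma^2H_T}n.$$

(Proof in Appendix C.3.)

**Lemma 7 (Output bound).** We have

$$\mathcal E_T\lesssim\frac1{h_T}\Big[\Big(L+\frac{\tau\theta_0^2}\gamma\Big)R^2+\frac{\tau\gamma\sigma^2H_T}n\Big].\tag{14}$$

(Proof in Appendix C.4.)

**Theorem 1 (Convergence property).** Let Assumptions 1–3 hold. Fix $m\ge1$, choose $\nu$ and $\Gamma$ by (2), and let $T\ge1600\Gamma$. Run Algorithm 1 with (6), the (G-C) momentum, and

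$$\gamma=\min\Big\{\frac\tau{32L},\ \frac{R\sqrt n}{\tau\sigma T^{3/2}}\Big\}.$$

Then

$$\mathcal E_T\lesssim\frac{\sigma R}{\sqrt{nT}}+\frac{LR^2\Gamma^2}{T^2}.$$

(Proof in Appendix C.5.)

**Corollary 1 (Transient stage).** The convex transient stage is $O(n^{1/3}\Gamma^{4/3})$. It is $O(n\chi^{4/3})$ for $m=1$, and $O(n^{1/3}\chi^{4/3}\ln^{8/3}\nu)$ for $m=\lceil\ln\nu\rceil$.

*Proof.* The first term dominates once $T\ge(LR/\sigma)^{2/3}n^{1/3}\Gamma^{4/3}$. Since $N\le n$, we may take $\nu=O(n)$. ∎

**Remark 4.** Consider any sequence of connected graphs of bounded degree, with lazy Metropolis weights. Proposition 1 gives $\Gamma=O(n^2)$ already for $m=1$, so the transient stage is $O(n^3)$. On a fixed ring, the bound of [1] for Exact-Diffusion is $O(n^7)$.

## 5 Convergence Results: Strongly-Convex Scenario

### 5.1 Convergence Analysis

**Theorem 2 (Convergence property).** Let Assumptions 1–3 hold with $\mu>0$, and take $m,\nu,\Gamma,T$ as in Theorem 1. Run Algorithm 1 with (6), the (S-C) momentum, and

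$$\gamma=\min\Big\{\frac\tau{32L},\ \frac{32\Lambda^2}{\tau\mu T^2}\Big\},\qquad\Lambda=\ln\Big(e+\frac{\mu LR^2nT}{\sigma^2}\Big).$$

Then

$$\mathcal E_T\lesssim\frac{\sigma^2\Lambda}{\mu nT}+LR^2\exp\Big(-\frac{\tau T}{32}\sqrt{\frac\mu L}\Big).$$

(Proof in Appendix D.)

If $\sigma=0$, both theorems use $\gamma=\tau/(32L)$, and their first terms vanish.

**Corollary 2 (Transient stage).** The strongly convex transient stage is $\tilde O(\Gamma\sqrt{L/\mu})$. For a fixed condition number, it is $\tilde O(\sqrt n\,\chi)$ when $m=1$ and $\tilde O(\chi)$ when $m=\lceil\ln\nu\rceil$.

*Proof.* The first term dominates once $T\ge32\tau^{-1}\sqrt{L/\mu}\,\Lambda$, and $\tau^{-1}=1600\Gamma$. ∎

### 5.2 Transient Stage Lower Bounds

In a *linear-span method*, every node starts with the zero vector. It may store linear combinations of stored vectors and its own gradients at stored points. Once per iteration it may receive any vectors stored by its current in-neighbors. Its output must be a stored vector. Batches, repeated gossip and long messages are all allowed.

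The next bound adapts the standard split-chain construction [22, 24].

**Theorem 3 (Lower bound).** For every even $n$ and every integer $\chi\ge1$, there is a network satisfying Assumption 1 with $N\le1$ on which the following hold for all linear-span methods, even with exact gradients.

1. For each $T\ge\chi$, some convex instance with $b=0$ has $\mathcal E_T\ge LR^2\chi^2/(72T^2)$.
2. For each $T<\chi$, some strongly convex instance with $b\le LR$ has $\mathcal E_T\ge\mu R^2/4$.

(Proof in Appendix E.)

The worst-case transient stages are therefore $\Omega(n^{1/3}\chi^{4/3})$ and $\Omega(\chi)$. The term $\sigma R/\sqrt{nT}$ is also unavoidable whenever it is at most $LR^2$, even with free communication [26]. Hence Theorem 1 with $m=1$ is optimal up to a constant over the class $N\le1$, $b\le LR$. For larger $\nu$, the gap is at most a factor $O(\ln^2\nu)$ in $\Gamma$.

## 6 Fast and Multi-Round Gossip

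### 6.1 Fixed Networks

Let $W$ be symmetric and doubly stochastic, with $\|W-J\|_2=\beta<1$. Put $\bar W=(I+W)/2$, and let $r\in(0,1)$ solve $2r/(1+r^2)=(1+\beta)/2$. Replace the communication step by

$$\mathbf x_{k+1}=(1+r^2)\bar W\boldsymbol\phi_k-r^2(\boldsymbol\phi_{k-1}+\boldsymbol\phi_k-\mathbf x_k),\qquad\boldsymbol\phi_{-1}=\mathbf x_0.\tag{15}$$

This is accelerated gossip [25] in the loopless form of [20]. It still transmits one vector.

**Theorem 4 (Fixed networks).** With (15), Theorems 1 and 2 hold with $\chi=\lceil2/\sqrt{1-\beta}\rceil$ and $N=2n$. For $m=\lceil\ln\nu\rceil$, the transient stages are $\tilde O(n^{1/3}(1-\beta)^{-2/3})$ and $\tilde O((1-\beta)^{-1/2})$. (Proof in Appendix F.1.)

### 6.2 Gradient Accumulation

Now let each update average $B$ samples and use $B$ gossip rounds. As in [1], $T$ counts the samples per node, which is also the number of gossip rounds.

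**Corollary 3 (Multi-round gossip).** Suppose $b\le LR$, and let $T$ be a multiple of $B$. The bounds of Theorems 1 and 2 are attained with $\Gamma=2B$. Here $B=O(\chi\ln(2+N))$ on time-varying networks, and $B=O(\ln(2n)/\sqrt{1-\beta})$ on fixed networks. (Proof in Appendix F.2.)

**Remark 5.** On fixed networks, the convex network term becomes $LR^2\ln^2(2n)/((1-\beta)T^2)$. In [8, Theorem 1], the argument of the squared logarithm also grows with $T$, $1/(1-\beta)$ and $\sigma$.

## 7 Conclusion and Discussion

Local memory lets Exact-Diffusion reach a near-optimal transient stage on changing networks with one sample and one message per iteration. The guarantees concern the modified recursion. Its tuning needs upper bounds on $\chi$ and $\nu$, and we have not optimized the numerical constants.

Our analysis does not determine whether the factor $\ln^2\nu$ or the logarithmic memory is necessary on time-varying networks. It also leaves a logarithm in the leading strongly convex term, as in [1], and it does not cover weights that are only column stochastic.

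## Appendix A. Network Preliminaries

**Proof of Lemma 1.** We have $\Phi_{k,j}\mathbf u=W_{k-1}\cdots W_j\check{\mathbf u}$. Every factor preserves zero averages and has spectral norm at most one. Conditionally on the samples and the earlier matrices, each block of $\chi$ factors divides the mean square by at least four. There are $\lfloor(k-j)/\chi\rfloor$ complete blocks, which proves the first claim.

Applying the same argument to columns gives $\mathbb E\|\Phi_{k+\chi,j}\|_F^2\le\frac14\mathbb E\|\Phi_{k,j}\|_F^2$. Grouping the lags $k-j$ into blocks of length $\chi$ bounds the sum by $\chi N\sum_{l\ge0}4^{-l}\le2\chi N$. ∎

**Proof of Proposition 1.** We combine the sorting argument of [23] with a Nash-type inequality. Let $0\ne v\perp\mathbf 1$, and let $\Sigma(v)$ be the sum of squared gaps between consecutive sorted entries. Every gap is crossed by an edge of weight at least $\delta$. Since $0\preceq W_k\preceq I$,

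$$\|v\|^2-\|W_kv\|^2\ge v^{\mathsf T}(I-W_k)v\ge\delta\,\Sigma(v).$$

Put $M=\|v\|_\infty$. The entries span an interval of length at least $M$, so $\Sigma(v)\ge M^2/n\ge\|v\|^2/n^2$. This gives the stated $\chi$.

Now let $v$ be a column of $I-J$ or of some $\Phi_{k,j}$, so that $\|v\|_1\le2$. After a sign change, its largest entry is $M$. The positive entries sum to at most one, so at most $2/M$ entries exceed $M/2$. Cauchy–Schwarz and $\|v\|^2\le2M$ give

$$\Sigma(v)\ge M^3/8\ge\|v\|^6/64.$$

Each multiplication therefore increases $\|v\|^{-4}$ by at least $\delta/32$. Hence $\|\Phi_{j+t,j}\|_F^2\le n\sqrt{32/(\delta t)}$, and $N\le2n\sqrt{32/(\delta\chi)}\le8$. ∎

## Appendix B. The Fundamental Transformation

Apart from Lemma 1, the analysis uses the communication step only through

$$\bar x_{k+1}=\bar\phi_k,\qquad\check{\mathbf x}=\mathcal M(\boldsymbol\phi-\mathbf x),\qquad\Phi_{k,j}\mathbf 1=0.\tag{16}$$

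These identities follow by unrolling $\mathbf x_{k+1}=W_k(\mathbf x_k+(\boldsymbol\phi_k-\mathbf x_k))$ from $\check{\mathbf x}_0=0$.

### B.1 Proof of Lemma 2

Induction with (16) gives $\bar c^l_k=0$ for all $l,k$. Thus $\bar x_{k+1}=\bar x_k-\gamma\bar u^m_k+\rho_k\bar e_k$. Put $o_k=\bar x_k-2\bar e_k$. The momentum update yields

$$o_{k+1}=o_k+2\tau\bar e_k,\qquad\bar e_{k+1}-p_{k+1}=(1-4q_k-\epsilon_k)\bar e_k-p_k-\tfrac\gamma2\bar g_k.$$

Since $v_k=o_k+\bar e_k-p_k$ and $\bar e_k=y_k-v_k$, adding these identities proves the first part of (8). Since $2\tau\theta_{k+1}=4q_k$, they also prove the second part, with

$$\hat z_k=\theta_{k+1}(o_k-x^\star)+(1-\epsilon_k)\bar e_k-p_k.$$

Substituting $\theta_{k+1}=(1-q_k)\theta_k+\kappa_k$ and $\epsilon_k=q_k-2\kappa_k$ gives (9). Substituting $o_k=y_k+p_k-2\bar e_k$ gives (10). ∎

### B.2 Proof of Lemma 3

The momentum update reads $(I-(1-\tau)Z)\check{\mathbf e}=\frac12(I-Z)\check{\mathbf x}$. Hence $\check{\mathbf e}=\frac12S_\tau\check{\mathbf x}$.

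Define $\mathbf r^0_k=\mathbf x_{k+1}-\boldsymbol\psi_k$ and $\mathbf r^l=\mathbf r^{l-1}-\mathbf c^l$. The correction update is $\mathbf c^l=ZE_\alpha\mathbf r^{l-1}$. Therefore $\mathbf r^l=S_\alpha^l\mathbf r^0$ and $\sum_l\mathbf c^l=(I-S_\alpha^m)\mathbf r^0$. Writing $(\Delta\mathbf x)_k=\mathbf x_{k+1}-\mathbf x_k$, we obtain

$$\boldsymbol\phi-\mathbf x=S_\alpha^m(\boldsymbol\psi-\mathbf x)+(I-S_\alpha^m)\Delta\mathbf x.$$

Here $\boldsymbol\psi-\mathbf x=-\gamma E_\omega^m\mathbf g+\rho\mathbf e$. Moreover, $Z\Delta\check{\mathbf x}=(I-Z)\check{\mathbf x}$ because $\check{\mathbf x}_0=0$. Consequently,

$$(I-S_\alpha^m)\Delta\check{\mathbf x}=\sum_{l=0}^{m-1}S_\alpha^lE_\alpha Z\Delta\check{\mathbf x}=\alpha\sum_{l=1}^mS_\alpha^l\check{\mathbf x}.$$

Inserting these formulas into (16) proves (11). Finally,

$$S_\alpha E_\omega=\alpha^{-1}(I-Z)E_\alpha E_\omega=(\omega/\alpha)E_\alpha S_\omega,$$

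which gives the second expression for $\mathcal F$. ∎

## Appendix C. Convergence Analysis for the Generally-Convex Scenario

### C.1 Proof of Lemma 4

**Properties of $\Psi$.** The function $\Psi$ is jointly convex, because it is a supremum of convex functions. Expanding the square shows that, for $\delta\in\mathbb R^d$,

$$\Psi(v+\delta,\mathbf Q+2L\delta)=\Psi(v,\mathbf Q)+\langle\bar Q,\delta\rangle+L\|\delta\|^2.\tag{17}$$

Each convex $L$-smooth function satisfies [22, Theorem 2.1.5]

$$f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\ge\tfrac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$

With $\mathbf d=\nabla f(\mathbf x)-\nabla f(\mathbf y)$, it follows that

$$\ell_{\mathbf x}(v)-\ell_{\mathbf y}(v)\ge\tfrac1{2L}\|\mathbf d\|^2+\langle\mathbf d,v-\mathbf x\rangle\ge\tfrac1{4L}\|\mathbf d\|^2-L\|v-\mathbf x\|^2.$$

Taking the supremum over $\mathbf y$ gives

$$\Psi(v,\nabla f(\mathbf x))\le\ell_{\mathbf x}(v)+L\|v-\mathbf x\|^2.\tag{18}$$

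Fix $k$. Write $\ell=\ell_{\mathbf x_k}$, $\Psi_k=\Psi(v_k,\mathbf Q_k)$ and $\theta=\theta_{k+1}$, and drop the index from $q_k,\epsilon_k,\pi_k$. Put

$$X=\|y_k-\mathbf x_k\|^2=\|p_k\|^2+\|\check{\mathbf x}_k\|^2,\qquad Y=\|\mathbf G_k-\mathbf Q_k\|^2,\qquad U=\ell(y_k)+LX.$$

By (18), $U\ge\Psi(y_k,\mathbf G_k)\ge0$. Let $\mathbb E_k$ condition on all weight matrices and on the samples before iteration $k$. Then $\mathbb E_k\bar g_k=\bar G_k$ and $\mathbb E_k\|\bar g_k\|^2\le\|\bar G_k\|^2+\sigma^2/n$.

**The first part of the potential.** Apply (8), identity (17) with $\delta=-\frac\gamma2\bar g_k$, and convexity. Since

$$\langle(1-\tau_k)\bar Q_k+\tau_k\bar G_k,\bar G_k\rangle\ge\tfrac12\|\bar G_k\|^2-\tfrac12Y,$$

we get

$$\mathbb E_k\Psi_{k+1}\le(1-\tau_k)\Psi_k+\tau_kU-\frac\gamma4\|\bar G_k\|^2+\frac\gamma4Y+\frac{L\gamma^2}4\Big(\|\bar G_k\|^2+\frac{\sigma^2}n\Big).\tag{19}$$

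**The second part of the potential.** By (8),

$$\frac{2\tau}\gamma\mathbb E_k\|z_{k+1}\|^2\le\frac{2\tau}\gamma\|\hat z_k\|^2-2\tau\langle\bar G_k,\hat z_k\rangle+\frac{\tau\gamma}2\Big(\|\bar G_k\|^2+\frac{\sigma^2}n\Big).\tag{20}$$

Young's inequality applied to (9) gives

$$\|\hat z_k\|^2\le(1+q^2/\tau)\|(1-q)z_k+\kappa_k(\bar x_k-x^\star)\|^2+2\tau\|p_k\|^2.$$

In (G-C), $\kappa_k=0$. In (S-C), the first squared norm on the right is at most $(1-q)\|z_k\|^2+q\theta^2\|\bar x_k-x^\star\|^2$, and $4q\theta=\gamma\mu$. In both cases,

$$\frac{2\tau}\gamma\|\hat z_k\|^2\le\lambda_k\frac{2\tau}\gamma\|z_k\|^2+\tau\theta\mu\|\bar x_k-x^\star\|^2+\frac{4\tau^2}\gamma\|p_k\|^2.\tag{21}$$

The affine function $\ell$ has gradient $\bar G_k$. Hence (10) gives

$$\langle\bar G_k,\hat z_k\rangle=(\theta+\pi)\ell(y_k)-\theta\ell(x^\star)-\pi\ell(v_k)-(1-\theta)\langle\bar G_k,p_k\rangle.$$

Assumption 2 gives $\ell(x^\star)\le-\frac\mu2\|\bar x_k-x^\star\|^2$. The definition of $\Psi$ gives $\ell(v_k)\le\Psi_k-Y/(4L)$. We also have $\pi\ge\frac12$ and

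$$\tau_k\le2\tau(\theta+\pi)=2\tau-4q-2\tau\epsilon\le2\tau.$$

Using $U\ge0$ and Young's inequality, we conclude that

$$\begin{aligned}-2\tau\langle\bar G_k,\hat z_k\rangle\le{}&-\tau_kU+2\tau LX-\tau\theta\mu\|\bar x_k-x^\star\|^2+2\tau\pi\Psi_k\\&-\frac\tau{4L}Y+\frac\gamma{16}\|\bar G_k\|^2+\frac{16\tau^2}\gamma\|p_k\|^2.\end{aligned}\tag{22}$$

**Combining the estimates.** Insert (21) and (22) into (20), and add (19). The terms in $U$ and $\|\bar x_k-x^\star\|^2$ cancel. By (6) and (7), the other coefficients are as follows.

- For $\Psi_k\ge0$, the coefficient is $1-\tau_k+2\tau\pi\le1-3q\le\lambda_k$.
- For $\|\bar G_k\|^2$, it is $\gamma(-\frac14+\frac{L\gamma}4+\frac\tau2+\frac1{16})\le-\frac\gamma8$.
- For $Y$, it is $\frac\gamma4-\frac\tau{4L}\le-\frac\tau{8L}$.
- For $\|p_k\|^2$, it is $\frac{20\tau^2}\gamma+2\tau L\le\frac{21\tau^2}\gamma$.
- For $\|\check{\mathbf x}_k\|^2$, it is $2\tau L$.
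- For $\sigma^2/n$, it is $\frac{L\gamma^2}4+\frac{\tau\gamma}2\le\tau\gamma$.

Taking expectations proves (12). ∎

### C.2 Proof of Lemma 5

The coefficients of $E_\omega^m$ form the law of a sum $X$ of $m$ independent geometric variables on $\{0,1,\dots\}$ with parameter $\omega$. With $a_t=\Pr(X\ge t)$,

$$p_k=\frac\gamma2\sum_{t=1}^ka_t\bar g_{k-t},\qquad\sum_{t\ge1}a_t^2\le\sum_{t\ge1}a_t=\mathbb EX\le D.$$

Split $\bar g=\bar G+\bar s$. Cauchy–Schwarz for the first part and orthogonality for the second give

$$\mathbb E\|p_k\|^2\le\frac{\gamma^2D}2\Big(\sum_{t=1}^ka_t\mathbb E\|\bar G_{k-t}\|^2+\frac{\sigma^2}n\Big).$$

The geometric generating function gives $\mathbb E(1-\frac1{2D})^{-X}\le(1-\frac1{2m})^{-m}\le2$. Thus $a_t\le2(1-\frac1{2D})^t$ by Markov's inequality. By (13), $h_k\le(1-\tau)^{-t}h_{k-t}$. Therefore

$$h_k\mathbb E\|p_k\|^2\le\gamma^2D\Big(\sum_{t=1}^k\big(1-\tfrac1{4D}\big)^th_{k-t}\mathbb E\|\bar G_{k-t}\|^2+\frac{\sigma^2h_k}n\Big).$$

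Summing over $k<T$ proves the first claim. Setting $k=T$ proves the second. ∎

### C.3 Proof of Lemma 6

Operator norms in this proof are induced by $\|\cdot\|_h$.

**Local filters.** By (13), $\|Z\|_h\le(1-\tau)^{-1}\le1.1$. For $\eta\in\{\omega,\alpha\}$, summing the series gives $\|E_\eta\|_h\le\eta/(\eta-\tau)\le1.1$.

Next let $\eta\in\{\tau,\omega,\alpha\}$, $\mathbf w=S_\eta\mathbf u$ and $\mathbf t=ZE_\eta\mathbf u$. Then $\mathbf t_0=0$, $\mathbf u_k=\mathbf w_k+\mathbf t_k$ and $\mathbf t_{k+1}=\mathbf t_k+\eta\mathbf w_k$. Expanding squares gives

$$\|\mathbf u_k\|^2=(1-\eta)\|\mathbf w_k\|^2+\eta^{-1}\big(\|\mathbf t_{k+1}\|^2-(1-\eta)\|\mathbf t_k\|^2\big).$$

Multiply by $h_k$ and sum. The terms in $\mathbf t$ have a nonnegative total, because $h_k\ge(1-\eta)h_{k+1}$. Thus $\|S_\eta\|_h\le(1-\eta)^{-1/2}$. Since $m\eta\le1/20$, we have $\|S_\eta^l\|_h\le1.1$ for all $l\le m$. It follows that

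$$\|\mathcal K\|_h\le1.21\tau+1.1m\alpha\le2m\alpha=\frac1{10\chi}.\tag{23}$$

**Gossip.** Suppose $\mathbf u_j$ is determined by the samples and $W_0,\dots,W_{j-1}$. Lemma 1, Minkowski's inequality and Cauchy–Schwarz give

$$\mathbb E\|(\mathcal M\mathbf u)_k\|^2\le6\chi\sum_{j<k}2^{-(k-j)/\chi}\mathbb E\|\mathbf u_j\|^2,$$

where we used $\sum_{t\ge1}2^{-t/\chi}\le1.5\chi$. By (6) and (13), $h_k\le2^{(k-j)/(2\chi)}h_j$. Since $\sum_{t\ge1}2^{-t/(2\chi)}\le3\chi$, we obtain

$$\|\mathcal M\mathbf u\|_h\le5\chi\|\mathbf u\|_h,\qquad h_T\mathbb E\|(\mathcal M\mathbf u)_T\|^2\le6\chi\|\mathbf u\|_h^2.\tag{24}$$

**Heterogeneity.** We have $\check{\mathbf Q}_0=\check{\mathbf G}_0$ and $\check{\mathbf Q}_{k+1}-\check{\mathbf Q}_k=\mathbf d_k$, where $\mathbf d_k=\tau_k(\check{\mathbf G}_k-\check{\mathbf Q}_k)$. Hence

$$S_\omega\check{\mathbf G}=S_\omega(\check{\mathbf G}-\check{\mathbf Q})+\omega^{-1}E_\omega Z\mathbf d+\big((1-\omega)^k\check{\mathbf G}_0\big)_{k\ge0}.$$

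The first two terms have total norm at most $2\|\mathbf G-\mathbf Q\|_h$. For the third, we use

$$\sum_kh_k(1-\omega)^{2k}\le\frac2\omega,\qquad\|\check{\mathbf G}_0\|^2\le2b^2+2L^2R^2\le2\nu L^2R^2.$$

Thus $\|S_\omega\check{\mathbf G}\|_h^2\le8\nu A$. The remaining factor of $\mathcal F$ is $(\omega/\alpha)^mE_\alpha^mS_\omega^{m-1}$, whose norm is at most $(2\omega/\alpha)^m=\nu^{-1/2}$. Therefore

$$\|\mathcal F\check{\mathbf G}\|_h^2\le8A.\tag{25}$$

**Noise.** Write $\mathcal F=\sum_l\varphi_lZ^l$. The absolute coefficient sums of $E_\alpha$ and $S_\omega$ are $1$ and $2$. Hence $\sum_l|\varphi_l|\le(2\omega/\alpha)^m=\nu^{-1/2}$.

Conditionally on all weight matrices, noise vectors from different nodes or iterations are orthogonal in $L^2$. For each fixed $l$, Lemma 1 therefore gives

$$\mathbb E\Big\|\sum_{l\le j<k}\Phi_{k,j}\mathbf s_{j-l}\Big\|^2\le\frac{\sigma^2}n\sum_{j<k}\mathbb E\|\Phi_{k,j}\|_F^2\le\frac{2\chi N\sigma^2}n.$$

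Apply Minkowski's inequality over $l$, and use $N\le\nu$ and $\Phi_{k,j}\mathbf 1=0$. For every $k$,

$$\mathbb E\|(\mathcal M\mathcal F\check{\mathbf s})_k\|^2\le\varsigma^2:=\frac{2\chi\sigma^2}n.\tag{26}$$

**Closing the loop.** By (11), $\check{\mathbf x}=\mathcal M\mathbf a-\gamma\mathcal M\mathcal F\check{\mathbf s}$, where $\mathbf a=\mathcal K\check{\mathbf x}-\gamma\mathcal F\check{\mathbf G}$. The matrix $\mathbf a_j$ depends only on $\mathbf x_0,\dots,\mathbf x_j$, so (24) applies to it. From (23)–(26),

$$\|\check{\mathbf x}\|_h\le\tfrac12\|\check{\mathbf x}\|_h+5\chi\gamma\sqrt{8A}+\gamma\varsigma\sqrt{H_T}.$$

These norms are finite, because the gradients are Lipschitz and the noise has finite variance. Rearranging and squaring proves the first claim.

That claim, (23) and (25) imply $\|\mathbf a\|_h^2\lesssim\gamma^2A+\gamma^2\sigma^2H_T/(n\chi)$. By (13), $\chi h_T\le H_T$. Thus (24) and (26) give

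$$h_T\mathbb E\|\check{\mathbf x}_T\|^2\lesssim\chi\gamma^2A+\gamma^2\sigma^2H_T/n.$$

Finally, Lemma 3 gives $\check{\mathbf x}^{\rm out}=\frac12\big(\check{\mathbf x}_T+(ZE_\tau\check{\mathbf x})_T\big)$. Jensen's inequality and (13) yield

$$h_T\mathbb E\|(ZE_\tau\check{\mathbf x})_T\|^2\le2\tau\|\check{\mathbf x}\|_h^2.$$

Since $\tau\chi\le1$, the second claim follows. ∎

### C.4 Proof of Lemma 7

We have $\tau D=1/40$, $\tau\chi\le1/1600$ and $L\gamma\le\tau$. Lemmas 5 and 6 therefore give

$$\frac{21\tau^2}\gamma\|p\|_h^2\le\frac\gamma{16}\|\bar G\|_h^2+\frac{\tau\gamma\sigma^2H_T}n,$$

$$2\tau L\|\check{\mathbf x}\|_h^2\le\frac\tau{16L}\|\mathbf G-\mathbf Q\|_h^2+LR^2+\frac{\tau\gamma\sigma^2H_T}n.$$

Multiply (12) by $h_k$, sum over $k<T$, and insert these bounds. The potential telescopes, leaving

$$h_{T-1}\mathbb EV_T+\frac\gamma{16}\|\bar G\|_h^2+\frac\tau{16L}\|\mathbf G-\mathbf Q\|_h^2\le C_T:=V_0+LR^2+\frac{3\tau\gamma\sigma^2H_T}n.\tag{27}$$

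By (18), $V_0\le LR^2/2+2\tau\theta_0^2R^2/\gamma$.

Smoothness and $\|\nabla f(v)\|^2\le2L(f(v)-f(x^\star))$ imply

$$f(w)-f(x^\star)\le2(f(v)-f(x^\star))+L\|w-v\|^2.$$

Since $\bar x^{\rm out}=v_T+p_T$, averaging this inequality over the nodes gives

$$\mathcal E_T\le2\mathbb EV_T+L\mathbb E\|p_T\|^2+L\mathbb E\|\check{\mathbf x}^{\rm out}\|^2.$$

Each term on the right is $\lesssim C_T/h_T$.

- For the first, use (27) and $h_T\le2h_{T-1}$.
- For the second, use Lemma 5, (27), $L\gamma D\le1$ and $h_T\le2\tau H_T$.
- For the third, use Lemma 6, (27), $L\chi\gamma^2\le\tau/L$, $\tau\le\omega$ and $L\gamma\le\tau$.

This proves (14). ∎

### C.5 Proof of Theorem 1

In (G-C), $q_k=\tau/(16+\tau(k+1))$ and $1-q_k=\theta_{k+1}/\theta_k$. Comparison with an integral gives $\sum_kq_k^2/\tau\le1/16$. Therefore

$$h_T\ge e^{-1/16}(\theta_0/\theta_{T+1})^2\gtrsim(\tau T)^2.$$

Also $H_T\le Th_T$ and $L\le\tau/\gamma$. Lemma 7 now gives

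$$\mathcal E_T\lesssim\frac{R^2}{\tau\gamma T^2}+\frac{\tau\gamma\sigma^2T}n.$$

Substituting the stated $\gamma$ and $\tau^{-1}=1600\Gamma$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

In (S-C), $q_k=q=\sqrt{\tau\gamma\mu/8}$ is constant, and $\lambda_k\le1-q/2$. Thus $h_T\ge e^{qT/2}$ and $H_T\le2h_T/q$. Also $\tau\theta_0^2/\gamma=\mu/2$. Lemma 7 gives

$$\mathcal E_T\lesssim LR^2e^{-qT/2}+\frac{q\sigma^2}{\mu n}.$$

The stated $\gamma$ corresponds to $q=\min\{\frac\tau{16}\sqrt{\mu/L},\,2\Lambda/T\}$. The result follows because $LR^2e^{-\Lambda}\le\sigma^2/(\mu nT)$. ∎

## Appendix E. Proof of Theorem 3

Split the nodes into two equal groups. Let $W_k=J$ when $\chi$ divides $k+1$, and call these iterations global rounds. At other iterations, let $W_k$ average within each group. Every product of $\chi$ consecutive matrices equals $J$. Every $\Phi_{k,j}$ is zero or a rank-one orthogonal projection, so $N\le1$.

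**Part 1.** Let $d=\lfloor T/\chi\rfloor+2\le3T/\chi$. Write $x[1],\dots,x[d]$ for the coordinates, and fix the constant $x[0]=R/\sqrt d$. Give the first group the cost

$$\frac L4\sum_{0\le j<d,\ j\text{ even}}(x[j]-x[j+1])^2,$$

and give the second group the same sum over odd $j$. Both costs are convex and $L$-smooth. Both vanish at $x^\star=(R/\sqrt d)\mathbf 1$, so $\|x^\star\|=R$ and $b=0$.

Suppose all stored vectors are supported on the first $j$ coordinates. Only the group that owns the term linking $j$ and $j+1$ can make coordinate $j+1$ nonzero. That group does not own the next term. Hence the support grows by at most one coordinate between global rounds.

There are $\lfloor T/\chi\rfloor$ global rounds, so every output has $x[d]=0$. Cauchy–Schwarz then gives

$$f(x)=\frac L8\sum_{j<d}(x[j]-x[j+1])^2\ge\frac{LR^2}{8d^2}\ge\frac{LR^2\chi^2}{72T^2}.$$

**Part 2.** Give the groups the scalar costs $\frac\mu2x^2$ and $\frac\mu2(x-2R)^2$. Then $x^\star=R$ and $b=\mu R$. No global round occurs when $T<\chi$, so the first group outputs zero. Half of the nodes therefore have error $\mu R^2/2$. ∎

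## Appendix F. Fast and Multi-Round Gossip

### F.1 Proof of Theorem 4

It suffices to verify (16) and the two bounds of Lemma 1. Define polynomials by

$$P_{-1}=P_0=1,\qquad P_{t+1}(\lambda)=(1+r^2)\lambda P_t(\lambda)-r^2P_{t-1}(\lambda).$$

Then $P_t(1)=1$. Step (15) adds $\boldsymbol\phi_k-\mathbf x_k$ to both entries of $(\mathbf x_k,\boldsymbol\phi_{k-1})$ and then applies the map $(\mathbf a,\mathbf a')\mapsto((1+r^2)\bar W\mathbf a-r^2\mathbf a',\mathbf a)$. By linearity,

$$\mathbf x_k=\mathbf x_0+\sum_{j<k}P_{k-j}(\bar W)(\boldsymbol\phi_j-\mathbf x_j).$$

Hence (16) holds with $\Phi_{k,j}=P_{k-j}(\bar W)-J$.

Every eigenvalue of $\bar W$ on $\mathbf 1^\perp$ has the form $\lambda=\frac{1+\beta}2\cos\vartheta$ with $0\le\vartheta\le\pi/2$. Solving the recurrence gives

$$P_t(\lambda)=r^t\Big[\frac{\cos((t+\frac12)\vartheta)}{\cos(\vartheta/2)}+(1-r)\frac{\sin t\vartheta}{\sin\vartheta}\Big],$$

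with the value at $\vartheta=0$ taken by continuity. Therefore

$$|P_t(\lambda)|\le r^t\big(\sqrt2+t(1-r)\big)\le2e^{-t(1-r)/2}.$$

Since $(1-r)^2=(1+r^2)(1-\beta)/2\ge(1-\beta)/2$, the last expression is at most $2\cdot2^{-t/\chi}$. This proves the first bound of Lemma 1. The second holds with $N=2n$, because $4n\sum_{t\ge1}4^{-t/\chi}\le3n\chi$. ∎

### F.2 Proof of Corollary 3

On a time-varying network, take $B=\chi(1+\lceil\log_4(1+N)\rceil)$. Use products of $B$ consecutive matrices as the new weight matrices. They satisfy Assumption 1 with mixing time one. The quantity $\mathbb E\|\Phi_{j+t,j}\|_F^2$ is nonincreasing in $t$, so it is at most $N$ when $t=\chi$. Every further $\chi$ rounds divide it by at least four. The new value of $N$ is therefore at most one.

On a fixed network, take $B=\lceil2/\sqrt{1-\beta}\rceil\lceil\log_2(4n)\rceil$ and use the matrix $P_B(\bar W)$, which costs $B$ rounds. Appendix F.1 gives $\|P_B(\bar W)-J\|_2\le1/(2n)$. Hence (16) and the bounds of Lemma 1 hold with $\chi=N=1$.

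In either case, apply Theorems 1 and 2 with $m=1$, $\nu=4$, variance $\sigma^2/B$ and $T/B$ updates. The statistical terms are unchanged, and the network terms are those for $\Gamma=2B$. ∎
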